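# Wide-Neighborhood and Large-Update Feasible Interior-Point Methods with Square-Root Iteration Bounds for Arbitrary Proper Cones

Claude

*Autonomous unpublished manuscript*

**Abstract** We extend two classes of long-step primal-dual interior-point methods from symmetric cones to every proper cone with a $\nu$-logarithmically homogeneous self-concordant barrier. First, we define a wide neighborhood that equals the Ai–Zhang neighborhood in linear and semidefinite optimization. From any of its points, given with a certificate of membership, one full step stays in the neighborhood and reduces the duality gap by a factor $1-\Omega(1/\sqrt\nu)$, for fixed neighborhood parameters. Second, we define proximity functions for a class of kernel functions without using eigenvalues. For a suitable kernel depending on $\nu$, the large-update method with a fixed update parameter and a threshold $O(\nu)$ needs $O(\sqrt\nu\log(\nu\mu^0/\varepsilon))$ iterations from a strictly feasible point within the threshold. The classical large-update bound for general barriers has $\nu$ in place of $\sqrt\nu$. The default steps of both methods require only the primal barrier.

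**Keywords** Interior-point methods · Nonsymmetric conic optimization · Wide neighborhood · Large-update method · Kernel function · Polynomial complexity

**Mathematics Subject Classification** 90C25 · 90C51 · 90C22

## 1 Introduction

Conic optimization (CO) minimizes a linear function over the intersection of an affine set and a proper convex cone. It includes linear optimization (LO) and semidefinite optimization (SDO). If the cone has a self-concordant barrier with parameter $\nu$, then interior-point methods (IPMs) reduce the duality gap by a factor $\varepsilon$ in $O(\sqrt\nu\log(1/\varepsilon))$ iterations [1]. For symmetric cones, the Nesterov–Todd (NT) scaling [2] supports a much richer primal-dual theory.

Small-update IPMs attain this bound by staying close to the central path. Wang et al. [3] carried a sharper quadratic convergence estimate from LO to the full NT-step for SDO, and so enlarged the radius of the neighborhood from $2^{-1/2}$ to $2^{-1/4}$. Their work raises two questions. How much of the LO theory survives a change of cone? How far may the iterates leave the central path without losing the best bound? The neighborhoods used in practice contain points at distance of order $\sqrt n$ in the same measure.

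For symmetric cones there are two answers. The first is the wide-neighborhood approach. The method of Kojima et al. [4] needs $O(n\log(1/\varepsilon))$ iterations, and Ai and Zhang [5] obtained $O(\sqrt n\log(1/\varepsilon))$. Their technique was extended to SDO [6] and to symmetric cones [7]. The second is the large-update approach of Peng et al. [8], which replaces the logarithmic barrier by a kernel function of barrier degree $q$. It gives $O(qn^{(q+1)/(2q)}\log(n/\varepsilon))$ iterations, and hence $O(\sqrt n\log n\log(n/\varepsilon))$; see also [9, 10]. Both approaches rest on the eigenvalues of the scaled iterate.

A general cone has no such eigenvalues. The path-following methods in [11–15] stay in, or repeatedly return to, a narrow neighborhood; see [16] for recent work on conjugate-free scalings. Dahl and Andersen [17] use a wide neighborhood but give no complexity bound, and Papp and Varga [15] describe the direct extension of wide-neighborhood methods as exceedingly difficult. The classical large-update bound is $O(\nu\log(\nu/\varepsilon))$ [1].

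Two other lines of work come close. Potential reduction methods [1, 11, 18, 19] allow long steps, but their potential contains a centrality penalty that can be of order $\nu$ in a wide neighborhood. Dvurechensky and Nesterov [20] minimize a self-concordant function in roughly the square root of the classical number of steps, by staying near an auxiliary path.

Our purpose is to obtain both answers for an arbitrary proper cone and an arbitrary logarithmically homogeneous self-concordant barrier.

1. We define wide neighborhoods $\mathcal N(\gamma,\beta)$. For $0<\gamma\le1/2$ and $0<\beta\le1/16$, a full-step method started in $\mathcal N(\gamma,\beta)$ needs $O(\sqrt{\nu/(\beta\gamma)}\log(\langle x^0,s^0\rangle/\varepsilon))$ iterations (Theorem 3.2). If $\gamma$ may vary, the method can start from any strictly feasible point, and the dependence on the initial $\gamma$ is logarithmic (Theorem 3.3).
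2. We attach a proximity function to every probability measure on $]0,1]$ and prove one decrease estimate for all of them (Theorem 4.1). Take a fixed update parameter, a threshold between $1/144$ and $O(\nu)$, and a strictly feasible start within the threshold. The prototype kernels of [8] then need $O(\sqrt q\,\nu^{(q+1)/(2q)})$ iterations per update, and a kernel depending on $\nu$ needs $O(\sqrt\nu)$ (Theorem 4.2).

To our knowledge, these are the first such results for general cones. They do not improve the order of the small-update bound. Their content is that the guaranteed progress is available throughout a wide set, so that any better step may be accepted. All bounds count iterations in exact arithmetic.

The main idea is to replace the spectral decomposition by a decomposition of the iterate into nearly central pieces and slacks in the cones. Several ingredients come from earlier work. The separate treatment of deficit and surplus is due to Ai and Zhang [5]. Low-rank corrections of a barrier Hessian appear in [14, 17, 18]. The choice between a primal step and a dual update according to a Newton decrement goes back to Ye [21].

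Section 2 collects the facts on barriers that we need. Sections 3 and 4 treat the wide-neighborhood IPM and the large-update IPM, respectively. Section 5 concludes.

## 2 Preliminaries

Throughout, $K\subset\mathbf R^N$ is a proper cone, that is, a closed, convex and pointed cone with nonempty interior. Its dual cone is $K^*$. The function $F$ is a $\nu$-logarithmically homogeneous self-concordant barrier for $K$. Thus $F$ is convex and $C^3$ on $\operatorname{int}K$, tends to infinity at the boundary, and satisfies

$$|F'''(x)[h,h,h]|\le2\langle F''(x)h,h\rangle^{3/2},\qquad F(\alpha x)=F(x)-\nu\log\alpha\quad(\alpha>0).$$

We write

$$g(x):=-F'(x),\qquad \|h\|_x:=\langle F''(x)h,h\rangle^{1/2},\qquad \|s\|_x^*:=\langle F''(x)^{-1}s,s\rangle^{1/2}.$$

The following facts are standard [1]. We have $\nu\ge1$, $g(x)\in\operatorname{int}K^*$, and

$$F''(x)x=g(x),\qquad \langle g(x),x\rangle=\nu,\qquad \|x\|_x=\|g(x)\|_x^*=\sqrt\nu. \tag{1}$$

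The conjugate $F_*(s):=\sup_x\{-\langle s,x\rangle-F(x)\}$ is a barrier of the same kind for $K^*$, with $F_*'(g(x))=-x$ and $F_*''(g(x))=F''(x)^{-1}$.

In SDO, $K$ is the cone of positive semidefinite matrices of order $n$, $F=-\log\det$ and $\nu=n$. The identity matrix is denoted by $E$.

For $0\le\rho<1$, let $\chi(\rho):=-\rho-\log(1-\rho)$. The power series of $\chi$ gives

$$\chi(\rho)\le\frac{\rho^2}{2(1-\rho)},\qquad \chi(\alpha\rho)\le\alpha^2\chi(\rho)\quad(0\le\alpha\le1). \tag{2}$$

**Lemma 2.1** (Sect. 5.1 in [22]) *Let $x\in\operatorname{int}K$ and $\rho:=\|h\|_x<1$. Then $x+h\in\operatorname{int}K$, and*

$$F(x+h)\le F(x)-\langle g(x),h\rangle+\chi(\rho),$$

$$(1-\rho)^2F''(x)\preceq F''(x+h)\preceq(1-\rho)^{-2}F''(x).$$

The next three lemmas are also standard, and we include their short proofs.

**Lemma 2.2** *Let $x\in\operatorname{int}K$ and $\rho:=\|h\|_x<1$. Then*

$$\|g(x+h)-g(x)+F''(x)h\|_{x+h}^*\le\Big(\frac\rho{1-\rho}\Big)^2.$$

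*Proof* The vector equals $\int_0^1(F''(x)-F''(x+\alpha h))h\,d\alpha$. By Lemma 2.1, its dual norm at $x$ is at most

$$\rho\int_0^1\big((1-\alpha\rho)^{-2}-1\big)\,d\alpha=\frac{\rho^2}{1-\rho}.$$

Passing to the dual norm at $x+h$ costs at most a factor $1/(1-\rho)$. □

For $x\in\operatorname{int}K$ and $s\in\operatorname{int}K^*$, put

$$\phi(x,s):=F(x)+F_*(s)+\langle x,s\rangle .$$

This function is nonnegative and convex in $s$. It vanishes exactly when $s=g(x)$.

**Lemma 2.3** *Let $x\in\operatorname{int}K$.*

(i) *If $\|e\|_x^*<1$, then $g(x)+e\in\operatorname{int}K^*$ and $\phi(x,g(x)+e)\le\chi(\|e\|_x^*)$.*

(ii) *For every $s\in\operatorname{int}K^*$, we have $\langle x,s\rangle\le2(\phi(x,s)+\nu)$.*

*Proof* Part (i) is Lemma 2.1 for $F_*$ at the point $g(x)$. Part (ii) follows from

$$0\le\phi(x,s/2)=\phi(x,s)+\nu\log2-\tfrac12\langle x,s\rangle.$$ □

**Lemma 2.4** (cf. [8]) *Let $c>0$ and $0<\sigma\le1$. Suppose that $U_0,\dots,U_{k-1}>0$, $U_k\ge0$, and $U_{j+1}\le U_j-cU_j^{1-\sigma}$ for $j<k$. Then $k\le U_0^\sigma/(c\sigma)$.*

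*Proof* By concavity, $U_{j+1}^\sigma\le U_j^\sigma+\sigma U_j^{\sigma-1}(U_{j+1}-U_j)\le U_j^\sigma-c\sigma$. Summing over $j$ gives the result. □

## 3 Wide-Neighborhood Full-Step IPM

### 3.1 The CO Problems

We study the primal problem

$$(\mathrm{COP})\qquad\min\{\langle c,x\rangle:\ Ax=b,\ x\in K\}$$

and its dual

$$(\mathrm{COD})\qquad\max\{b^Ty:\ A^Ty+s=c,\ s\in K^*\},$$

where $A$ has full row rank. A feasible triple $(x,y,s)$ is strictly feasible if $x\in\operatorname{int}K$ and $s\in\operatorname{int}K^*$. We assume that such a triple exists. The duality gap is $\langle x,s\rangle$, and in this section $\mu:=\langle x,s\rangle/\nu$.

### 3.2 The Central Path and the Wide Neighborhood

The central path consists of the strictly feasible triples with $s=\mu g(x)$. We shall require only that $(x,s)$ dominate a nearly central pair, which need not be feasible.

A *representation of $(x,s)$ at level $\xi>0$* is a decomposition

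$$x=u+w,\qquad s=\xi\,(g(u)-e)+z,\qquad u\in\operatorname{int}K,\quad w\in K,\quad z\in K^*. \tag{3}$$

Its *error* is $\delta:=\|e\|_u^*$. For $0<\gamma<1$ and $0\le\beta<1$, let $\mathcal N(\gamma,\beta)$ be the set of strictly feasible triples that have a representation at level $\gamma\mu$ with error at most $\beta$. The representation is the certificate of membership.

**Lemma 3.1** *In SDO, the least error of a representation of a positive definite pair $(x,s)$ at level $\xi$ is*

$$\Big(\sum_{i=1}^n\max\{0,\,1-\lambda_i(xs)/\xi\}^2\Big)^{1/2}.$$

*Proof* For fixed $u$, the error is the Frobenius norm of

$$E-u^{1/2}su^{1/2}/\xi+u^{1/2}zu^{1/2}/\xi.$$

Its minimum over $z\succeq0$ is the norm of the positive part of $E-u^{1/2}su^{1/2}/\xi$. Since $u\preceq x$ implies $\lambda_i(us)\le\lambda_i(xs)$, the choice $u=x$ is optimal. □

Hence, in SDO and likewise in LO, $\mathcal N(\gamma,\beta)$ is the neighborhood of [5, 6]. The set $\mathcal N(\gamma,0)$ is the classical wide neighborhood $\lambda_{\min}(xs)\ge\gamma\mu$.

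**Lemma 3.2** *Let $(x,s)$ have a representation at level $\xi$ with error $\delta<1$. Then there are explicit representations*

(i) *of $(x,s)$ at every level $0<\xi'\le\xi$, with error $\delta$;*

(ii) *of $(x,s)$ at level $(1+\eta)\xi$, for $\eta\ge0$, with error at most $\delta+\eta\sqrt\nu$;*

(iii) *of $(x,s)$ at level $(1-\delta)\xi$, with error $0$;*

(iv) *of $(x',s')$ at level $\alpha^2\xi$, with error $\delta$, whenever $\alpha>0$, $x'-\alpha x\in K$ and $s'-\alpha s\in K^*$.*

*Proof* By Lemma 2.3 and the closedness of $K^*$, both $g(u)-e$ and $\delta g(u)-e$ lie in $K^*$. For (i), add $(\xi-\xi')(g(u)-e)$ to $z$. For (ii), replace $e$ by $(e+\eta g(u))/(1+\eta)$ and use (1). For (iii), add $\xi(\delta g(u)-e)$ to $z$ and replace $e$ by $0$.

For (iv), replace $u$ by $\alpha u$ and $e$ by $e/\alpha$. Homogeneity gives $g(\alpha u)=g(u)/\alpha$ and $\|e/\alpha\|_{\alpha u}^*=\delta$. The new slacks are $\alpha w+(x'-\alpha x)$ and $\alpha z+(s'-\alpha s)$. □

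Part (iv) shows that the neighborhood is wide for every cone. Take any feasible step from $\mathcal N(\gamma,\beta)$ that covers at most a fraction $1-\alpha$ of the way to the boundary and does not increase the gap. It ends in $\mathcal N(\alpha^2\gamma,\beta)$, with no loss depending on $\nu$.

*Remark 3.1* Let $K$ be a product of cones $K_i$ with barriers $F_i$ and parameters $\nu_i$. The neighborhood of [17] is given by

$$\mu\,\langle F_i'(x_i),F_{i*}'(s_i)\rangle\le\nu_i/\gamma\quad\text{for all } i.$$

For $r\in K_i^*$, the local norm of $r$ at $s_i$ is at most $-\langle F_{i*}'(s_i),r\rangle$ [1, Sect. 2.3]. Taking $r=-F_i'(x_i)$ and using Lemma 2.1, we get $s_i+(\gamma\mu/\nu_i)F_i'(x_i)\in K_i^*$. So the feasible points of that neighborhood lie in $\mathcal N(\gamma/\max_i\nu_i,\,0)$, with $u=x$.

### 3.3 The Search Direction

Fix a representation (3). We call two symmetric positive semidefinite operators $Z$ and $W$ *admissible* if

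$$Zu=z,\quad Z(u+h)\in K^*\ \text{ whenever }\|h\|_u\le1,\qquad Ws=w,\quad WK^*\subseteq K. \tag{4}$$

Admissible operators always exist. Indeed, one can take

$$Z=\frac{zz^T}{\langle z,u\rangle},\qquad W=\frac{ww^T}{\langle w,s\rangle}, \tag{5}$$

with $Z=0$ if $z=0$ and $W=0$ if $w=0$. For a product of cones, (5) may be applied to each block separately.

Put $G:=\xi F''(u)+Z$. For $\theta\ge0$, the search direction is defined by

$$\begin{aligned}A\Delta x&=0,\\ A^T\Delta y+\Delta s&=0,\\ \Delta x+(G^{-1}+W)\Delta s&=G^{-1}(\xi e-\theta z)-\theta w.\end{aligned} \tag{6}$$

This system has a unique solution, because $G^{-1}+W$ is positive definite. The full step is

$$(x^+,y^+,s^+):=(x,y,s)+(\Delta x,\Delta y,\Delta s).$$

In LO with $e=0$, the coordinatewise choice (5) turns the third equation into

$$s_i\Delta x_i+x_i\Delta s_i=\theta(\xi-x_is_i),$$

which is the classical primal-dual equation.

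### 3.4 The Generic Wide-Neighborhood IPM

The method is given in Fig. 1.

> **Input:** an accuracy $\varepsilon>0$; parameters $0<\gamma\le1/2$ and $0<\beta\le1/16$; a triple $(x^0,y^0,s^0)\in\mathcal N(\gamma,\beta)$ with its representation.
>
> **while** $\langle x,s\rangle>\varepsilon$ **do**
> 1. Choose admissible $Z$ and $W$.
> 2. Solve (6) with $\xi=\gamma\mu$ and $\theta=\sqrt{\beta\gamma/\nu}$.
> 3. Move to $(x^+,y^+,s^+)$, or to any triple of $\mathcal N(\gamma,\beta)$ with a known representation and a gap at most $\langle x^+,s^+\rangle$.
>
> **end**

**Fig. 1** Wide-neighborhood IPM

The solution of (6) is affine in $\theta$, so a search over larger values of $\theta$ needs no new factorization.

### 3.5 Analysis of the Wide-Neighborhood IPM

#### 3.5.1 Size of the Step

Define $h:=G^{-1}(\xi e-\theta z-\Delta s)$. The third equation of (6) becomes

$$\Delta s=\xi e-\theta z-\xi F''(u)h-Zh,\qquad \Delta x=h-\theta w-W\Delta s. \tag{7}$$

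The part of the gap carried by the slacks is

$$\Gamma:=\langle z,u\rangle+\langle w,s\rangle=\langle x,s\rangle-\xi\nu+\xi\langle e,u\rangle. \tag{8}$$

**Lemma 3.3** *We have*

$$\|h\|_u\le\bar\rho:=\delta+\frac\theta2\sqrt{\frac\Gamma\xi}.$$

*Proof* Put $\rho:=\|h\|_u$ and $Q:=\langle Zh,h\rangle+\langle W\Delta s,\Delta s\rangle$. The first two equations of (6) give $\langle\Delta x,\Delta s\rangle=0$. Substituting (7), and using $z=Zu$ and $w=Ws$, we obtain

$$\xi\rho^2+Q=\xi\langle e,h\rangle-\theta\big(\langle Zu,h\rangle+\langle Ws,\Delta s\rangle\big).$$

Since $\Gamma=\langle Zu,u\rangle+\langle Ws,s\rangle$, the Cauchy–Schwarz inequality bounds the right-hand side by

$$\xi\delta\rho+\theta\sqrt{\Gamma Q}\le\xi\delta\rho+Q+\theta^2\Gamma/4.$$

Thus $\rho^2\le\delta\rho+\theta^2\Gamma/(4\xi)$, which implies $\rho\le\bar\rho$. □

#### 3.5.2 Feasibility and Quadratic Convergence

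**Theorem 3.1** *Let $2\delta+\bar\rho+\theta<1$. Then the full step is strictly feasible, and $(x^+,s^+)$ has an explicit representation at level $\xi$ with error*

$$\delta^+\le\Big(\frac{\bar\rho}{1-\bar\rho}\Big)^2.$$

*Proof* By Lemmas 2.1 and 3.3, $u^+:=u+h\in\operatorname{int}K$. Put

$$e^+:=g(u^+)-g(u)+F''(u)h,$$

$$z^+:=Z\big((1-\theta)u-h\big),\qquad w^+:=W\big((1-\theta)s-\Delta s\big).$$

It follows from (3), (4) and (7) that

$$x^+=u^++w^+,\qquad s^+=\xi(g(u^+)-e^+)+z^+.$$

Lemma 2.2 gives the bound on $\delta^+=\|e^+\|_{u^+}^*$. Since $\|h\|_u<1-\theta$, condition (4) gives $z^+\in K^*$. Moreover,

$$(1-\theta)s-\Delta s=\xi\big[(1-\theta)g(u)-(2-\theta)e+F''(u)h\big]+Z(u+h).$$

The bracket lies in $K^*$ by Lemma 2.3, because $2\delta+\bar\rho<1-\theta$. The last term lies in $K^*$ by (4). Therefore $w^+\in K$, and $x^+\in\operatorname{int}K$.

Finally, $g(u^+)-e^+=g(u)-F''(u)h\in\operatorname{int}K^*$ by Lemma 2.3. Hence $s^+\in\operatorname{int}K^*$. □

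For $\theta=0$ and $\delta<1/3$, the error thus decreases quadratically, however large the slacks are.

#### 3.5.3 The Duality Gap after a Full Step

**Lemma 3.4** *We have*

$$\langle x^+,s^+\rangle=\langle x,s\rangle-\theta\big(\langle x,s\rangle-\xi\nu\big)+\xi\langle e,(1-\theta)u-h\rangle.$$

*Proof* By (7) and $Ws=w$,

$$\langle s,\Delta x\rangle+\langle w,\Delta s\rangle=\langle s,h\rangle-\theta\langle w,s\rangle.$$

By (1) and (4), $Gu=s+\xi e$. Hence

$$\langle u,\Delta s\rangle=\xi\langle e,u\rangle-\theta\langle z,u\rangle-\langle s+\xi e,h\rangle.$$

Adding these identities and using $\langle\Delta x,\Delta s\rangle=0$, we see that the gap changes by $\xi\langle e,u-h\rangle-\theta\Gamma$. Now substitute (8). □

**Corollary 3.1** *Let $0<\gamma\le1/2$ and $0<\beta\le1/16$. Take the full step from a triple in $\mathcal N(\gamma,\beta)$, with $\xi=\gamma\mu$, $\delta\le\beta$ and $\theta=\sqrt{\beta\gamma/\nu}$. Then*

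$$\delta^+\le(12/13)^2\beta,\qquad \mu^+\le(1-\theta/4)\mu,\qquad (x^+,y^+,s^+)\in\mathcal N(\gamma,\beta).$$

*Proof* Since $\langle e,u\rangle\le\beta\sqrt\nu\le\nu$, equation (8) gives $\Gamma\le\nu\mu$. Hence

$$\bar\rho\le\beta+\tfrac12\sqrt\beta\le\tfrac34\sqrt\beta\le\tfrac3{16}.$$

Thus $2\delta+\bar\rho+\theta\le9/16$, and Theorem 3.1 gives the bound on $\delta^+$.

The last term in Lemma 3.4 is at most

$$\gamma\mu\beta\big(\sqrt\nu+\tfrac3{16}\big)\le\tfrac{19}{16}\sqrt{\beta\gamma}\;\theta\nu\mu\le\tfrac14\theta\nu\mu.$$

Since $1-\gamma\ge1/2$, the bound on $\mu^+$ follows. Lemma 3.2(i) lowers the level from $\gamma\mu$ to $\gamma\mu^+$. □

The long-step bound of [4] also extends to every cone.

**Corollary 3.2** *Let $0<\gamma\le1/2$. From a triple in $\mathcal N(\gamma,0)$, the full step with $\xi=\gamma\mu$, $e=0$ and $\theta=\gamma/\nu$ stays in $\mathcal N(\gamma,0)$, and $\mu^+=(1-\gamma(1-\gamma)/\nu)\mu$.*

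*Proof* Lemma 3.4 gives $\mu^+$. We have $\bar\rho^2=\theta(1-\gamma)/4\le1/16$ and $\theta\le1/2$. So Theorem 3.1 applies and gives $\delta^+\le\theta(1-\gamma)$. Now use Lemma 3.2(iii) and (i). □

#### 3.5.4 Iteration Bound

Corollary 3.1 immediately yields the main result of this section.

**Theorem 3.2** *Let $0<\varepsilon<\langle x^0,s^0\rangle$. The algorithm in Fig. 1 is well defined. It finds a strictly feasible triple with $\langle x,s\rangle\le\varepsilon$ in at most*

$$\left\lceil4\sqrt{\frac\nu{\beta\gamma}}\,\log\frac{\langle x^0,s^0\rangle}\varepsilon\right\rceil$$

*iterations.*

Every strictly feasible triple lies in $\mathcal N(\gamma_0,0)$ for some $0<\gamma_0\le1/2$, since $s-\xi g(x)\in K^*$ for small $\xi$. The next result therefore covers all strictly feasible starting points.

**Theorem 3.3** *Let $\beta=1/16$ and $\eta=1/(112\sqrt\nu)$. From a triple in $\mathcal N(\gamma,\beta)$ with $\gamma\le1/2$, the full step of Fig. 1 reaches $\mathcal N(\gamma^+,\beta)$, where $\gamma^+:=\min\{1/2,(1+\eta)\gamma\}$. Moreover,*

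$$\frac{\mu^+}{\gamma^+}\le\frac1{1+\eta}\,\frac\mu\gamma. \tag{9}$$

*Consequently, for $0<\varepsilon<\langle x^0,s^0\rangle$, any sequence of iterates in neighborhoods $\mathcal N(\gamma_k,\beta)$, $\gamma_k\le1/2$, that satisfies (9) reaches a gap at most $\varepsilon$ within*

$$\left\lceil113\sqrt\nu\,\log\frac{\langle x^0,s^0\rangle}{\gamma_0\,\varepsilon}\right\rceil$$

*iterations.*

*Proof* By Corollary 3.1 and Lemma 3.2(ii), the new pair has a representation at level $(1+\eta)\gamma\mu$ with error at most $(144/169+1/7)\beta\le\beta$. This level is at least $\gamma^+\mu^+$, so the first claim follows from Lemma 3.2(i).

If $\gamma^+=(1+\eta)\gamma$, then (9) follows from $\mu^+\le\mu$. Otherwise $\gamma^+\ge\gamma>1/4$, and Corollary 3.1 gives

$$\mu^+\le\Big(1-\frac1{32\sqrt\nu}\Big)\mu\le\frac\mu{1+\eta}.$$

The iteration bound follows from $\mu_k\le\mu_k/\gamma_k$ and $\log(1+\eta)\ge\eta/(1+\eta)\ge1/(113\sqrt\nu)$. □

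## 4 Large-Update IPM

### 4.1 Kernel Functions on an Arbitrary Cone

In this section, $\mu>0$ is an independent barrier parameter.

Let $P$ be a Borel probability measure on $]0,1]$. A *splitting* of $s\in\operatorname{int}K^*$ consists of a vector $z\in K^*$ and a $P$-integrable map $t\mapsto s_t\in\operatorname{int}K^*$ such that

$$s=z+\int s_t\,dP(t).$$

Its *cost* at $x\in\operatorname{int}K$ is

$$\langle x,z\rangle+\int\frac{\phi(x,s_t)}t\,dP(t). \tag{10}$$

We define $\Psi_P(x,s)$ as the infimum of (10) over all splittings of $s$. The proximity of an iterate to the $\mu$-center is measured by $\Psi_P(x,s/\mu)$.

**Lemma 4.1** *Let $x\in\operatorname{int}K$ and $s\in\operatorname{int}K^*$.*

(i) *We have $\phi(x,s)\le\Psi_P(x,s)<\infty$, and $\Psi_P(x,s)=0$ exactly when $s=g(x)$.*

(ii) *If $s-g(x)\in K^*$, then $\Psi_P(x,s)\le\langle x,s\rangle-\nu$.*

(iii) *If $s$ has a splitting of cost at most $U$, then $\langle x,s\rangle\le2(U+\nu)$. For $0<\theta<1$, the vector $s/(1-\theta)$ has a splitting of cost at most $U+\frac\theta{1-\theta}\langle x,s\rangle$.*

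*Proof* For (ii), take $s_t=g(x)$ for all $t$.

For (i), Jensen's inequality and $t\le1$ show that (10) is at least $\langle x,z\rangle+\phi(x,s-z)$. This is at least $\phi(x,s)$, because $F_*(s)\le F_*(s-z)$. Together with (ii), this identifies the zeros of $\Psi_P$.

To prove finiteness, choose $t_1>0$ so small that $\alpha:=P(]0,t_1[)<1$ and $s-\alpha g(x)\in\operatorname{int}K^*$. Take $z=0$, $s_t=g(x)$ for $t<t_1$, and $s_t=(s-\alpha g(x))/(1-\alpha)$ otherwise.

The first claim in (iii) follows from (i) and Lemma 2.3(ii). For the second, add $\frac\theta{1-\theta}s$ to $z$. □

The next lemma shows that $\Psi_P$ extends the kernel-based proximity functions of SDO. For $r>-1$ and $\lambda>0$, put

$$m(r):=\int\frac{dP(t)}{1+tr},\qquad \psi_P(\lambda):=\sup_{r>-1}\left\{\int\frac{\log(1+tr)}t\,dP(t)-\lambda r\right\}.$$

Thus $-\psi_P'$ is the inverse of the function $m$ on the range of $m$, and $\psi_P(1)=0$.

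**Lemma 4.2** *In SDO, $\Psi_P(x,s)=\sum_{i=1}^n\psi_P(\lambda_i(xs))$.*

*Proof* Costs are invariant under $(x,s)\mapsto(TxT^T,\,T^{-T}sT^{-1})$ for nonsingular $T$. So we may assume that $x=E$ and $s=\operatorname{diag}(\lambda_i)$.

Let $D=\operatorname{diag}(r_i)$ with $r_i>-1$. For any splitting, $\phi(E+tD,s_t)\ge0$ and $\langle E+D,z\rangle\ge0$. Equivalently,

$$\phi(E,s_t)\ge\log\det(E+tD)-t\langle D,s_t\rangle,\qquad \langle E,z\rangle\ge-\langle D,z\rangle.$$

Inserting these in (10) and taking the supremum over $D$ gives $\Psi_P\ge\sum_i\psi_P(\lambda_i)$.

Conversely, $m$ decreases continuously from $m(-1):=\lim_{r\downarrow-1}m(r)\in\,]1,\infty]$ to $0$. If $\lambda_i<m(-1)$, choose $r_i$ with $m(r_i)=\lambda_i$ and put $z_i=0$. Otherwise put $r_i=-1$ and $z_i=\lambda_i-m(-1)$; in this case $P(\{1\})=0$. The splitting $z=\operatorname{diag}(z_i)$, $s_t=\operatorname{diag}(1/(1+tr_i))$ has cost

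$$\sum_{i=1}^n\left(\int\frac{\log(1+tr_i)}t\,dP(t)-\lambda_ir_i\right).$$

This is at most $\sum_i\psi_P(\lambda_i)$, by monotone convergence when $r_i=-1$. □

*Example 4.1* For $q>1$, let $\kappa:=2/(q+1)$, and let $P_q$ have the density

$$\frac{\sin\pi\kappa}\pi\,t^{\kappa-1}(1-t)^{-\kappa}.$$

Euler's integral gives $m(r)=(1+r)^{-\kappa}$. Therefore

$$\tfrac12\psi_{P_q}(v^2)=\frac{v^2-1}2+\frac{v^{1-q}-1}{q-1},$$

which is the prototype kernel of [8]. For $q=3$, the function $\Psi_{P_q}$ is four times the square of the proximity measure used in [3]. We let $P_1$ be the point mass at $1$. It has the same $m$ with $\kappa=1$, and gives the logarithmic kernel.

*Example 4.2* If $P$ is the point mass at $t_0<1$, then

$$\psi_P(\lambda)=\frac{\lambda-1-\log\lambda}{t_0}\qquad\text{for }\lambda\le\frac1{1-t_0},$$

and $\psi_P$ continues linearly with slope $1$. A splitting then consists of just two vectors.

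### 4.2 An Inner Iteration

Let $(x,y,s)$ be strictly feasible, and let $(z,(s_t))$ be a splitting of $s/\mu$ with finite cost. For $a>0$, define

$$M(a):=\int\frac{dP(t)}{a+t},\qquad C(a):=\int\frac{t\,dP(t)}{(a+t)^2},$$

$$p(a):=\frac1{M(a)}\left(\frac z{1+a}+\int\frac{s_t}{a+t}\,dP(t)\right).$$

The function $C$ is positive and decreasing, and $C\le M$. We use the Newton system

$$Ad_x=0,\qquad A^Td_y+d_s=0,\qquad F''(x)d_x+d_s=g(x)-p(a), \tag{11}$$

whose matrix does not depend on $a$. Put

$$H(a):=\frac{M(a)}{C(a)}\,\|d_x\|_x^2.$$

This function is continuous for $a>0$.

Given $\bar a\in\,]0,1]$, the *default step* is chosen as follows.

- **Case 1.** If $H(\bar a)\le1/16$, take the full step (12) with $a=\bar a$.
- **Case 2.** Otherwise, if $H(a)=1/16$ for some $a\in\,]0,\bar a[$, take the full step (12) with this $a$.
- **Case 3.** Otherwise, solve (11) with $a=0$, and put $x^+:=x+d_x/(1+\|d_x\|_x)$. Leave $y$, $s$ and the splitting unchanged.

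Lemma 4.4 shows that Case 3 is well defined. The full step is

$$x^+:=x+d_x,\qquad (y^+,s^+):=(y,s)+\mu aM(a)\,(d_y,d_s). \tag{12}$$

Its new splitting is

$$z^+:=\frac z{1+a},\qquad s_t^+:=\frac t{a+t}\,s_t+\frac a{a+t}\,\hat s_t, \tag{13}$$

where

$$\hat s_t:=g(x^+)+\frac t{a+t}\,\frac{M(a)}{C(a)}\,e,\qquad e:=g(x)-F''(x)d_x-g(x^+).$$

Thus a fraction of every piece is replaced by a nearly central piece. The Newton error $e$ is distributed among the new pieces.

In Example 4.2, solving (11) for two right-hand sides gives its solution for all $a$. The equation $H(a)=1/16$ then has degree at most three.

### 4.3 The Generic Large-Update IPM

The method is given in Fig. 2. The number $U$ is an upper bound for the cost of the current splitting of $s/\mu$.

> **Input:** an accuracy $\varepsilon>0$; an update parameter $0<\theta<1$; a threshold $\tau\ge1/144$; a measure $P$; a strictly feasible $(x^0,y^0,s^0)$, a number $\mu^0>0$, and a splitting of $s^0/\mu^0$ with cost at most $U\le\tau$.
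>
> **while** $\langle x,s\rangle>\varepsilon$ **do**
> 1. Update the splitting and $U$ by Lemma 4.1(iii), applied to $s/\mu$. Put $\mu:=(1-\theta)\mu$.
> 2. **while** $U>\tau$ **do**
>    - Choose $\bar a\in\,]0,1]$ with $36\,\bar aU\le C(\bar a)$.
>    - Move by the default step, or to any strictly feasible triple with a splitting of cost at most $(1-\bar a/2)U$.
>    - Replace $U$ by $(1-\bar a/2)U$, or by any smaller valid bound.
>
>    **end**
>
> **end**

**Fig. 2** Large-update IPM

Any direction and any line search may be used in the inner loop, as long as the stated decrease is certified. The default step never evaluates $F_*$. For a measure with infinite support it involves one-dimensional integrals, which we regard as exact.

### 4.4 Analysis of the Large-Update IPM

Let $U$ bound the cost of the current splitting. For $x'\in\operatorname{int}K$, define the cost of the retained pieces by

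$$R_a(x'):=\frac{\langle x',z\rangle}{1+a}+\int\frac{\phi(x',s_t)}{a+t}\,dP(t).$$

This is nonnegative. Since $a+t\ge t(1+a)$ for $t\le1$, we have

$$R_a(x)\le\frac U{1+a}. \tag{14}$$

By the definition of $\phi$,

$$R_a(x')-R_a(x)=M(a)\big[F(x')-F(x)+\langle p(a),x'-x\rangle\big].$$

Write $\rho:=\|d_x\|_x$. System (11) gives $\langle g(x)-p(a),d_x\rangle=\rho^2$. Hence Lemma 2.1 yields

$$R_a(x+\alpha d_x)\le R_a(x)-M(a)\big[\alpha\rho^2-\chi(\alpha\rho)\big]\qquad(\alpha\ge0,\ \alpha\rho<1). \tag{15}$$

**Lemma 4.3** *Let $a>0$ and $H(a)\le1/16$. Then the full step (12) is strictly feasible, and (13) is a splitting of $s^+/\mu$. Its cost at $x^+$ is at most*

$$\frac U{1+a}-\frac29\,C(a)H(a).$$

*Proof* We omit the argument $a$. Since $C\le M$, we have $\rho\le1/4$, so $x^+\in\operatorname{int}K$. By Lemma 2.2,

$$\frac MC\,\|e\|_{x^+}^*\le\frac{16}9H\le\frac19. \tag{16}$$

Thus $\hat s_t$ and $s_t^+$ lie in $\operatorname{int}K^*$.

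By (11), $g(x^+)+e=p+d_s$. The definitions of $M$, $C$ and $p$ therefore give

$$z^++\int s_t^+\,dP=\Big(\frac s\mu-aMp\Big)+aM\big(g(x^+)+e\big)=\frac{s^+}\mu.$$

So (13) is a splitting of $s^+/\mu$, and $s^+\in\operatorname{int}K^*$. The linear constraints hold by (11).

By the convexity of $\phi(x^+,\cdot)$, the new cost is at most

$$R_a(x^+)+\int\frac a{t(a+t)}\,\phi(x^+,\hat s_t)\,dP(t). \tag{17}$$

By (2), $\chi(\rho)\le2\rho^2/3$. So (14) and (15) give

$$R_a(x^+)\le\frac U{1+a}-\frac13M\rho^2=\frac U{1+a}-\frac13CH.$$

By Lemma 2.3(i), (2) and (16),

$$\phi(x^+,\hat s_t)\le\frac{t^2}{(a+t)^2}\,\chi\Big(\frac{16}9H\Big)\le\frac{t^2}{(a+t)^2}\,\frac{16}9H^2.$$

Since $\int at(a+t)^{-3}\,dP\le C$, the integral in (17) is at most $\frac{16}9CH^2\le\frac19CH$. Adding the two estimates proves the claim. □

**Lemma 4.4** *In Case 3, the quantities $M(0)=C(0)$ and $p(0)$ are finite. The step is strictly feasible, and the new cost is at most $U-C(0)/40$.*

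*Proof* By continuity, $H(a)>1/16$ for all $a\in\,]0,\bar a]$. For such $a$ we have $\rho\ge\rho_0:=\frac14\sqrt{C(a)/M(a)}$, and $\rho_0\le1/4$.

Take $\alpha=1/(1+\rho)$ in (15). The bracket then equals $\rho-\log(1+\rho)$, and

$$\rho-\log(1+\rho)\ge\frac{\rho^2}{2(1+\rho)}\ge\frac{\rho_0^2}{2(1+\rho_0)}\ge\frac25\rho_0^2.$$

Therefore

$$0\le R_a\Big(x+\frac{d_x}{1+\rho}\Big)\le U-\frac{C(a)}{40}. \tag{18}$$

In particular, $C(a)\le40U$. Monotone convergence gives $M(0)=C(0)=\int t^{-1}dP<\infty$.

By Lemma 2.3(ii) and the finiteness of the cost, $\int t^{-1}\langle x,s_t\rangle\,dP<\infty$. On $K^*$, the functional $\langle x,\cdot\rangle$ dominates a positive multiple of the Euclidean norm. Hence $p(0)$ is finite. By dominated convergence, $H$ is continuous at $0$, so $H(0)\ge1/16$.

Thus (18) also holds for $a=0$. Since $R_0(x')$ is the cost of the unchanged splitting at $x'$, the bound follows. Strict feasibility follows from Lemma 2.1 and (11). □

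We can now state the decrease estimate. It holds for every cone, every measure and every strictly feasible point.

**Theorem 4.1** *Let $(x,y,s)$ be strictly feasible, and let $s/\mu$ have a splitting of cost at most $U$. If $0<\bar a\le1$ and $36\,\bar aU\le C(\bar a)$, then the default step is strictly feasible, and the new splitting has cost at most $(1-\bar a/2)U$.*

*Proof* In Case 1, Lemma 4.3 gives the bound $U/(1+\bar a)\le(1-\bar a/2)U$. In Case 2, it gives $U-C(a)/72$. In Case 3, Lemma 4.4 gives $U-C(0)/40$. Since $C$ is decreasing, the last two bounds are at most

$$U-\frac{C(\bar a)}{72}\le\Big(1-\frac{\bar a}2\Big)U.$$ □

By Lemma 4.1(iii), the value of $U$ after an update of $\mu$ is at most

$$\bar U:=\tau+\frac{2\theta}{1-\theta}(\tau+\nu).$$

The main result of this section follows.

**Theorem 4.2** *Let $0<\varepsilon<\langle x^0,s^0\rangle$. The algorithm in Fig. 2 finds a strictly feasible triple with $\langle x,s\rangle\le\varepsilon$ after at most*

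$$\left\lceil\frac1\theta\log\frac{2(\tau+\nu)\mu^0}\varepsilon\right\rceil$$

*updates of $\mu$. The number of inner iterations per update is bounded as follows.*

(i) *Let $P$ be the point mass at $t_0=1/(12\sqrt{\bar U})$, and take $\bar a=t_0(\bar U/U)^{1/3}$. Then it is at most $72\sqrt{\bar U}$.*

(ii) *Let $P=P_q$ with $q\ge1$, put $\sigma=(q+1)/(2q)$, and take $\bar a=(72(q+1)U)^{-\sigma}$. Then it is at most $4\,(72(q+1)\bar U)^\sigma$.*

*Proof* At the end of every outer iteration, Lemma 4.1(iii) gives $\langle x,s\rangle\le2(\tau+\nu)\mu$. This proves the bound on the number of updates. During the inner iterations we have $1/144<U\le\bar U$.

(i) The bounds on $U$ give $t_0\le\bar a\le1$. Since $144\,t_0^2\bar U=1$,

$$C(\bar a)=\frac{t_0}{(\bar a+t_0)^2}\ge\frac{t_0}{4\bar a^2}=36\,\bar aU.$$

So Theorem 4.1 applies, and $U$ decreases by at least $\frac12t_0\bar U^{1/3}U^{2/3}$. Lemma 2.4, with exponent $1/3$, bounds the number of iterations by $6/t_0=72\sqrt{\bar U}$.

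(ii) Put $r:=1/\bar a$. Since $\sigma=1/(2-\kappa)$, we have $r^{2-\kappa}=144U/\kappa$, and so $r\ge1$. By Example 4.1,

$$C(\bar a)=-r^2m'(r)=\kappa r^2(1+r)^{-1-\kappa}\ge\frac\kappa4\,r^{1-\kappa}=36\,\bar aU.$$

So $U$ decreases by at least $\frac12(72(q+1))^{-\sigma}U^{1-\sigma}$. Lemma 2.4 and $\sigma\ge1/2$ give the result. □

For a fixed $\theta$ and $\tau=O(\nu)$, we have $\bar U=O(\nu)$. The total number of iterations is then

$$O\Big(\sqrt\nu\,\log\frac{\nu\mu^0}\varepsilon\Big)\quad\text{in (i)},\qquad O\Big(\sqrt q\;\nu^{\frac{q+1}{2q}}\log\frac{\nu\mu^0}\varepsilon\Big)\quad\text{in (ii)}.$$

*Remark 4.1* For $q=1$, part (ii) recovers the classical $O(\nu)$ bound per update. For $q>1$, it has the same exponent as the LO and SDO bound of [8], for the same proximity function, with $\sqrt q$ in place of $q$. The direction (11) differs from that of [8], even in LO.

## 5 Conclusions

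We have shown that wide-neighborhood and large-update feasible IPMs attain the square-root iteration bound on every proper cone with a logarithmically homogeneous self-concordant barrier. In SDO, our neighborhoods and proximity functions are the established eigenvalue-based ones. Their definitions and their analysis, however, need only decompositions inside the cone and its dual. Section 4 covers the kernels of the form $\psi_P$, and we make no claim for other kernels.

Two topics remain for further research. One is to include the NT-direction itself on the symmetric blocks of a product cone. The other is the practical choice of representations and splittings, which we have not tested numerically.
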